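\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\glip}{g-lip}

\title{Sharp Exponents for Lipschitzian Approximation\\ of Definable Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best exponents for approximating an expectation function by $\nu$ weighted scenarios, over integrands that are jointly definable in an o-minimal structure and have integrable Lipschitz norms. With $s$ random variables, $d$ decision variables, and $m=\min\{s,d\}$, every distribution admits an error of order $\nu^{-1/2-1/(2m)}$ in the Lipschitz pseudometric and $\nu^{-1/2-3/(2m)}$ uniformly on a bounded set, up to a factor $\sqrt{\log\nu}$ when $s<d$. If the Lipschitz norms are bounded, an independent sample almost surely attains the first rate when $m\geq2$, and both rates when $m\geq4$. It suffices to change its weights by an arbitrarily small fixed percentage, in a way that depends on the distribution. Applications include limiting subdifferentials and an extension of the optimal approximation of zonoids to definable random convex sets.
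\end{abstract}

\section{Introduction}

A stochastic program is usually solved after its distribution has been replaced by finitely many scenarios. The cost of a solution grows with their number, and its quality depends on how much of the original landscape survives. We ask how many scenarios are needed to retain the values and subdifferentials of a nonconvex nonsmooth objective.

Let $\bm{\xi}$ have law $P$ on $\Xi\subset\reals^s$, let $0\in X\subset\reals^d$, and let $f(\xi,\cdot)$ be Lipschitz on $X$ for each $\xi$. We compare
\begin{align}
\mathop{\rm minimize}\nolimits_{x\in X}\ Ef(x)&=\Ex[f(\bm{\xi},x)],\label{eq:pop}\\
\mathop{\rm minimize}\nolimits_{x\in X}\ E^wf(x)&=\sum\nolimits_{i=1}^\nu w_if(\xi^i,x).\label{eq:disc}
\end{align}
Independent and identically distributed (iid) scenarios with $w_i=1/\nu$ give the \emph{sample-average approximation} (SAA). Tian and Royset \cite{TR} proposed to measure its error by
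\[
d_X(h,g)=\max\{|h(0)-g(0)|,\ \glip_X(h-g)\},
\]
where $\glip_X$ is the least Lipschitz constant on $X$. On an open set, this \emph{Lipschitz pseudometric} bounds the Hausdorff distance between limiting subdifferentials at all points at once. The SAA need not converge in this sense \cite{TR0,TR}. It does when $f$ is jointly definable in an o-minimal structure, and under second moments the rate is $O_{\mathbb{P}}(\nu^{-1/2})$ \cite[Corollary~4.7]{TR}.

For the SAA, the central limit theorem rules out a better rate except in trivial cases. It says nothing about other choices in \eqref{eq:disc}. Such choices are available whenever $P$ is a known model or a large data set. However, the standard alternatives to sampling either deteriorate with the dimension $s$ or require a regular density, and their guarantees mostly concern function values; see Section~\ref{sec:subd}.

In this paper, we find the optimal exponents for definable integrands and arbitrary distributions. Put $m=\min\{s,d\}$ and suppose for the moment that $X$ is bounded. We show that, if the Lipschitz norm of $f(\bm\xi,\cdot)$ is integrable, there are scenarios and probability weights with
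\begin{equation}\label{eq:intro}
d_X(E^wf,Ef)=O\big(\nu^{-\frac12-\frac1{2m}}\big),\qquad
\sup\nolimits_{X}|E^wf-Ef|=O\big(\nu^{-\frac12-\frac3{2m}}\big),
\end{equation}
up to a factor $\sqrt{\log\nu}$ when $s<d$. For every pair $(s,d)$, a semialgebraic example shows that neither exponent can be increased. In particular, the gain over the SAA persists however many random variables the model has. Rates of this form were known for $f(\xi,x)=|\langle\xi,x\rangle|$ and related ridge functions, from the approximation of zonoids \cite{BLM,Mat96,Siegel}. Thus, no definable Lipschitz integrand has worse exponents than that classical example.

Our second result is that the scenarios often need not be selected at all. Suppose that the Lipschitz norms are bounded, and fix $\eta>0$. Almost surely, for all large $\nu$, the iid sample of the SAA admits weights with $|\nu w_i-1|\leq\eta$ that achieve the first rate in \eqref{eq:intro} if $m\geq2$, and both rates if $m\geq4$, with the same proviso when $s<d$. The weights depend on $P$, so this is a statement about approximation and does not conflict with lower bounds for estimation.

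Three arguments lead to these results. First, we work in the Lipschitz norm, where a discrepancy argument of Matou\v{s}ek \cite{Mat95} applies, and obtain the faster rate for values by interpolating on a grid. Second, we show that a definable integrand that is Lipschitz in the decision becomes Lipschitz in the data after a change of variable. This lets us exchange the roles of $\xi$ and $x$. Third, we prove a transfer principle from selected scenarios to sampled ones, which requires no definability.

Section~\ref{sec:prel} collects the tools. Section~\ref{sec:main} states the main results and derives them from a balancing property, which Section~\ref{sec:bal} establishes. Section~\ref{sec:appl} contains applications and a comparison with earlier work, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|h\|_S=\sup_S|h|$. Random variables are in boldface. An \emph{$\varepsilon$-net} of a set is a subset within distance $\varepsilon$ of each of its points. The positive constants $C$ and $c$ may change from line to line. They never depend on the distribution, the scenarios, or the number of scenarios.

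\section{Preliminaries}\label{sec:prel}

For a function $h$ on a set containing $0$, the Lipschitz norm is $\|h\|_{\lip}=\max\{|h(0)|,\glip h\}$. Hence, $d_X(h,g)=\|(h-g)|_X\|_{\lip}$.

\subsection{Definability and covering numbers}

Throughout, \emph{definable} means definable with parameters in a fixed o-minimal expansion of the real field. Semialgebraic functions are an example, and so are functions built from them, $\exp$, and $\log$. We freely use $C^1$ cell decomposition, dimension theory, definable choice, and uniform finiteness; see \cite{vdD}. We also need the following fact.

\begin{lemma}[quasiconvex decomposition {\cite{KP}}]\label{lem:qc}
Every definable set has a finite partition into definable pieces such that any two points $a,b$ of a piece are joined within it by an arc of length at most $C\|a-b\|$.
\end{lemma}

The exponent in the next estimate involves only the number of parameters.

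\begin{lemma}[nets]\label{lem:net}
Let $h:U\times Y\to\reals$ be bounded and definable, with $Y\subset\reals^b$. For every finitely supported probability $\mu$ on $U$ and every $N\in\nats$, the family $\{h(\cdot,y)\mid y\in Y\}$ has a $CN^{-1/(2b)}$-net in $L^2(\mu)$ with at most $N$ members. Here, $C$ depends only on $h$.
\end{lemma}
\begin{proof}
Assume that $0\leq h\leq1$, and let $S_y=\{(u,t)\in U\times[0,1]\mid t<h(u,y)\}$. By o-minimality, these sets pick out at most $Cn^b$ subsets of any $n$ points \cite{JL}, \cite[Theorem~1.1]{ADHMS}. Under this condition, Haussler's packing lemma states that a subfamily whose pairwise symmetric differences have probability at least $\varepsilon\in(0,1]$ has at most $C\varepsilon^{-b}$ members; see \cite{Haussler,Mustafa} and \cite[Lemma~5.14]{MatBook}. Apply it to the product of $\mu$ and Lebesgue measure. The probability of $S_y\triangle S_{y'}$ is the $L^1(\mu)$-distance between $h(\cdot,y)$ and $h(\cdot,y')$, which bounds their squared $L^2(\mu)$-distance. A maximal separated subfamily is the required net.
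\end{proof}

After enlarging $C$, the conclusion also holds for a finite union of such families.

\subsection{Partial colorings and partial functions}

A \emph{partial coloring} is a vector $z\in[-1,1]^k$ with at least $k/2$ coordinates in $\{-1,1\}$.

\begin{lemma}[Lovett and Meka {\cite{LM}}]\label{lem:LM}
Let countably many $u_j\in\reals^k$ and $c_j\geq0$ satisfy $\sum_j\exp(-c_j^2/16)\leq k/16$. Then some partial coloring $z$ has $|\langle z,u_j\rangle|\leq c_j\|u_j\|$ for all $j$.
\end{lemma}

The statement in \cite{LM} has finitely many constraints and coordinates arbitrarily close to $\pm1$. The form above follows by compactness. An orthogonality constraint has $c_j=0$ and contributes $1$ to the sum.

A family of partially defined functions from $[n]$ to $\{0,1\}$ \emph{shatters} $I\subset[n]$ if every function from $I$ to $\{0,1\}$ is the restriction of a member. The next argument is due to Alon, Hanneke, Holzman, and Moran \cite{AHHM}. We include it because we need both logarithms to involve the ratio $n/v$.

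\begin{lemma}[extensions]\label{lem:ext}
Suppose that a nonempty family $\mathcal P$ of partial functions on $[n]$ shatters no set with more than $v\leq n$ elements. Then some family of at most $\exp(2v\log^2(en/v))$ total functions contains an extension of every member of $\mathcal P$. For $v=0$, the bound is read as $1$.
\end{lemma}
\begin{proof}
Let $\operatorname{sh}(\mathcal Q)$ be the number of sets shattered by a subfamily $\mathcal Q$, and let $\mathcal Q_{i,b}$ consist of its members with value $b$ at $i$. A set shattered by $\mathcal Q_{i,0}$ or $\mathcal Q_{i,1}$ omits $i$. If both shatter it, then $\mathcal Q$ also shatters its union with $\{i\}$. Hence, $\operatorname{sh}(\mathcal Q)\geq\operatorname{sh}(\mathcal Q_{i,0})+\operatorname{sh}(\mathcal Q_{i,1})$.

Given $p\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and scan $i=1,\ldots,n$. Propose the bit $b$ that maximizes $\operatorname{sh}(\mathcal Q_{i,b})$, taking $0$ in a tie. If $p(i)=1-b$, correct the bit and replace $\mathcal Q$ by $\mathcal Q_{i,1-b}$. The output extends $p$ and is determined by the positions of the corrections. Each correction at least halves $\operatorname{sh}(\mathcal Q)$, which stays positive because $p\in\mathcal Q$. So there is no correction if $v=0$, and otherwise there are at most $r=\min\{n,\lfloor v\log_2(en/v)\rfloor\}$. Since $r\geq v$, the number of outputs is at most $(en/r)^r\leq(en/v)^r$.
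\end{proof}

\section{Rates in the Lipschitz Pseudometric}\label{sec:main}

The following assumption is in force for the upper bounds.

\begin{assumption}[blanket]\label{as}
The sets $\Xi\subset\reals^s$ and $X\subset\reals^d$, with $s,d\geq1$ and $0\in X$, and the function $f:\Xi\times\reals^d\to\reals$ are definable. The norm $\ell(\xi)=\|f(\xi,\cdot)|_X\|_{\lip}$ is finite for every $\xi\in\Xi$. A nonempty bounded set $X_0\subset X$ is fixed.
\end{assumption}

No continuity in $\xi$ is assumed, and $X$ may be unbounded. The function $\ell$ is definable, hence Borel. We set
\[
m=\min\{s,d\},\qquad \alpha=\frac12+\frac1{2m},\qquad \beta=\frac12+\frac3{2m},\qquad
\lambda_\nu=\begin{cases}1&\text{if }d\leq s,\\ \sqrt{1+\log\nu}&\text{if }s<d.\end{cases}
\]

\subsection{A balancing property}

Define the normalized integrand
\[
\bar f(\xi,x)=\inf\nolimits_{y\in X}\big\{f(\xi,y)/\ell(\xi)+\|x-y\|\big\},
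\]
with $\bar f(\xi,\cdot)=0$ when $\ell(\xi)=0$. It is definable, its slices have Lipschitz norm at most $1$ on $\reals^d$, and $f=\ell\bar f$ on $\Xi\times X$. Fix a compact cube $B\supset X_0$ centered at $0$. The geometry of the problem enters through the following statement, proved in Section~\ref{sec:bal}.

\begin{proposition}[balancing]\label{prop:bal}
Under Assumption~\ref{as}, let $k\geq320$, $\xi_1,\ldots,\xi_k\in\Xi$, $a\in[0,1]^k$, and $b,b'\in\reals^k$. There is a partial coloring $z$, orthogonal to $b$ and $b'$, such that $\varphi=\sum_{i=1}^kz_ia_i\bar f(\xi_i,\cdot)$ satisfies
\[
\|\varphi\|_{\lip}\leq C\lambda_kk^{1-\alpha},\qquad \|\varphi\|_B\leq C\lambda_kk^{1-\beta}.
\]
The constant depends only on $f$, $X$, and $B$.
\end{proposition}

\subsection{Main results}

\begin{theorem}[selected scenarios]\label{thm:sel}
Under Assumption~\ref{as}, there is a constant $C$ with the following property. Let $P$ be a Borel probability on $\Xi$ with $\kappa=\Ex[\ell(\bm\xi)]<\infty$, and let $\nu\in\nats$. Then there are $\xi^1,\ldots,\xi^\nu\in\Xi$ and nonnegative weights summing to $1$ such that
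\[
d_X(E^wf,Ef)\leq C\kappa\lambda_\nu\nu^{-\alpha},\qquad
\|E^wf-Ef\|_{X_0}\leq C\kappa\lambda_\nu\nu^{-\beta}.
\]
The scenarios can be taken from any prescribed Borel set of probability one.
\end{theorem}

Only a first moment is required. Since dummy coordinates can be appended to $\xi$, the bounds always hold with $m=d$ and $\lambda_\nu=1$.

For sampled scenarios, define $\rho_\nu(\gamma)=\lambda_\nu\nu^{-\gamma}$ if $\gamma<1$ and $\rho_\nu(\gamma)=\lambda_\nu\nu^{-1}\log^3\nu$ if $\gamma\geq1$.

\begin{theorem}[sampled scenarios]\label{thm:iid}
Under Assumption~\ref{as}, for each $\eta\in(0,1)$ there are $C$ and $\nu_0$ with the following property. Let $\bm\xi^1,\bm\xi^2,\ldots$ be iid with a law $P$ under which $\ell\leq K$ almost surely. For each $\nu\geq\nu_0$, with probability at least $1-2\nu^{-2}$, the scenarios $\bm\xi^1,\ldots,\bm\xi^\nu$ admit weights with $\sum_iw_i=1$ and $|\nu w_i-1|\leq\eta$ for all $i$ such that
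\[
d_X(E^wf,Ef)\leq CK\rho_\nu(\alpha),\qquad \|E^wf-Ef\|_{X_0}\leq CK\rho_\nu(\beta).
\]
In particular, almost surely, such weights exist for all sufficiently large $\nu$.
\end{theorem}

One has $\alpha<1$ when $m\geq2$ and $\beta<1$ when $m\geq4$. In these ranges, sampling loses only a constant factor against the bounds of Theorem~\ref{thm:sel}. The reason is the following principle.

\begin{theorem}[transfer]\label{thm:transfer}
Let $\mathcal H$ be a countable class of measurable functions on an arbitrary probability space $(\Xi,\mathcal A,P)$, and let $\nu\in\nats$. Suppose that there are positive numbers $t_1,\ldots,t_{2\nu}$ such that any $k\leq2\nu$ points $\xi_1,\ldots,\xi_k\in\Xi$ admit $z\in\reals^k$ with
\begin{equation}\label{eq:tk}
\|z\|_1=1,\qquad \sup_{h\in\mathcal H}\Big|\sum\nolimits_{i=1}^kz_ih(\xi_i)\Big|\leq t_k.
\end{equation}
Let $\eta\in(0,1)$ and $u>0$. With probability at least $1-2e^{-u}$, an iid sample from $P$ admits weights with $|\nu w_i-1|\leq\eta$ for all $i$ and
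\[
\sup_{h\in\mathcal H}\Big|\sum_{i=1}^\nu w_ih(\bm\xi^i)-\Ex h\Big|
\leq\frac{C}{\eta^2\nu}\Big(t_1u+\sum_{k=1}^{2\nu}t_k\log^2\frac{2e\nu}{k}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

Finally, the exponents are sharp, even if signed weights are allowed. The proof adapts the spherical-harmonic argument for zonoids in \cite{BLM}.

\begin{proposition}[lower bounds]\label{prop:low}
Let $s,d\geq1$, and let $\Xi$ and $X$ be the closed unit balls of $\reals^s$ and $\reals^d$. There are a semialgebraic $f$ with $\ell\leq2$, a law $P$, and $c>0$ such that, for all $\nu$, all scenarios, and all real weights,
\[
d_X(E^wf,Ef)\geq c\nu^{-\alpha},\qquad \|E^wf-Ef\|_X\geq c\nu^{-\beta}.
\]
\end{proposition}

The cap at exponent $1$ in Theorem~\ref{thm:iid} is also unavoidable for a bound uniform in $P$. Take $f(\xi,x)=\xi_1x_1$ on the unit balls, and let the first coordinate of $\bm\xi$ be Bernoulli with mean $1/\nu$, where $\nu\geq2$. With probability at least $1/4$, all sampled slices vanish. Every choice of weights then leaves an error of $1/\nu$.

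\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:sel}}

We may assume that $\kappa>0$. By the Lipschitzian strong law \cite[Corollary~4.7]{TR} and the ordinary strong law, some empirical measure carried by the prescribed set gives $\ell$ a mean of at most $2\kappa$ and has $d_X$-error at most $\kappa\nu^{-2}$. Its uniform error on $X_0$ is then at most $C\kappa\nu^{-2}$. Since $\alpha<\beta\leq2$, it suffices to treat a finitely supported $P$ and to choose scenarios among its atoms. If $\nu<640$, one atom with $\ell\leq\kappa$ does the job. So let $\nu\geq640$.

We remove atoms in rounds, as in \cite{Mat96}. Suppose that the current probability has $n>\nu$ atoms $\xi_i$ with weights $w_i$, and that $\sum_iw_i\ell(\xi_i)=\kappa$. Take the $k=\lceil n/2\rceil$ atoms with the smallest products $w_i\ell(\xi_i)$. Each of these products is at most $2\kappa/n$. Apply Proposition~\ref{prop:bal} to these atoms with
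\[
a_i=nw_i\ell(\xi_i)/(2\kappa),\qquad b_i=w_i,\qquad b_i'=w_i\ell(\xi_i).
\]
After replacing $z$ by $-z$ if necessary, at least $k/4$ of its coordinates equal $-1$. Change the $k$ weights to $(1+z_i)w_i$. The result is a probability with at most $7n/8$ atoms, and the mean of $\ell$ is still $\kappa$. On $X$, the expectation function changes by $(2\kappa/n)\varphi$. This is at most $C\kappa\lambda_nn^{-\alpha}$ in the Lipschitz norm and at most $C\kappa\lambda_nn^{-\beta}$ uniformly on $X_0$.

Repeat until at most $\nu$ atoms remain. The successive values of $n$ exceed $\nu$ and decrease at least geometrically. For $\gamma\in\{\alpha,\beta\}$ and $n\geq\nu$, we have $\lambda_nn^{-\gamma}\leq C\lambda_\nu\nu^{-\gamma}(\nu/n)^{1/4}$. Summing over the rounds gives both bounds.\qed

\subsubsection{Proof of Theorem~\ref{thm:transfer}}

Let $\mathcal G$ be the countable class of rational convex combinations of members of $\mathcal H\cup(-\mathcal H)$. It also satisfies \eqref{eq:tk}, and the case $k=1$ gives $|g|\leq t_1$ for $g\in\mathcal G$. Write $P^\nu$ for the empirical measure and $\Ex^\nu$ for its expectation. Put $\theta=\eta/3$. For $0<t<t_1$, define
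\begin{align*}
\bm D_1(t)&=\nu\sup\nolimits_{g\in\mathcal G}\big\{P(g\geq(1+\theta)t)-(1+\theta)P^\nu(g>t)\big\},\\
\bm D_2(t)&=\nu\sup\nolimits_{g\in\mathcal G}\big\{P^\nu(g\geq(1+\theta)t)-(1+\theta)P(g>t)\big\}.
\end{align*}
We estimate these quantities in the manner of margin bounds for classifiers \cite{Bartlett}, integrate over $t$, and conclude by duality.

\emph{Step 1: shattering.} Fix $t$ and a list of $2\nu$ points. Associate with $g\in\mathcal G$ the partial function on $[2\nu]$ that equals $1$ where $g\geq(1+\theta)t$ and $0$ where $g\leq t$. Suppose that $k$ of the points are shattered, and take $z$ from \eqref{eq:tk} for these points. Choose $g$ realizing the pattern $\mathbf 1\{z_i>0\}$ and $g'$ realizing the opposite pattern. Then
\[
\theta t\leq\sum\nolimits_iz_i\big(g(\xi_i)-g'(\xi_i)\big)\leq2t_k.
\]
Thus, if $v$ points are shattered, then $t\leq2t_k/\theta$ for every $k\leq v$. Also, $v\log^2(2e\nu/v)\leq\sum_{k\leq v}\log^2(2e\nu/k)$. Lemma~\ref{lem:ext} therefore gives a family $\mathcal S$ of subsets of $[2\nu]$ with
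\[
\log|\mathcal S|\leq\Lambda(t):=2\sum_{k=1}^{2\nu}\mathbf 1\{t\leq2t_k/\theta\}\log^2\frac{2e\nu}k,
\]
such that each $g$ has some $S\in\mathcal S$ with $\{i\mid g(\xi_i)\geq(1+\theta)t\}\subset S\subset\{i\mid g(\xi_i)>t\}$.

\emph{Step 2: symmetrization.} We claim that, for $r=\theta/4$ and $j=1,2$,
\begin{equation}\label{eq:mgf}
\Ex\exp\big(r\bm D_j(t)\big)\leq e^{\Lambda(t)}.
\end{equation}
By Jensen's inequality, we may replace $P$ by the empirical measure of a second, independent sample. Pair the two samples and swap the members of each pair independently with probability $1/2$. This preserves their joint law. Conditionally on the $2\nu$ points before swapping, the supremum is at most
\[
\max_{S\in\mathcal S}\sum\nolimits_{i=1}^\nu\big(\mathbf 1_S(\bm p_i)-(1+\theta)\mathbf 1_S(\bm q_i)\big),
\]
where $(\bm p_i,\bm q_i)$ is $(i,\nu+i)$ in random order. For fixed $S$, the summands are independent. A summand is nonpositive unless $S$ contains exactly one index of the pair. In that case, its exponential moment is
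\[
\tfrac12\big(e^r+e^{-r(1+\theta)}\big)=e^{-r\theta/2}\cosh\big(r(1+\theta/2)\big)\leq1,
\]
by $\cosh y\leq e^{y^2/2}$. Summing over $S$ proves \eqref{eq:mgf}.

\emph{Step 3: integration.} By \eqref{eq:mgf} and Jensen's inequality for the uniform distribution on $(0,t_1)$,
\[
\Ex\exp\Big(\frac1{t_1}\int_0^{t_1}\big(r\bm D_j(t)-\Lambda(t)\big)\,dt\Big)\leq1.
\]
Hence, with probability at least $1-2e^{-u}$, both integrals $\nu^{-1}\int_0^{t_1}\bm D_j(t)\,dt$ are at most
\[
\Delta=\frac1{r\nu}\Big(t_1u+\frac4\theta\sum_{k=1}^{2\nu}t_k\log^2\frac{2e\nu}k\Big).
\]
Work on this event, and write $g=g_+-g_-$ for $g\in\mathcal G$. Integrating the expression in $\bm D_1$ for $g$, and the one in $\bm D_2$ for $-g$, gives
\[
\Ex g_+\leq(1+\theta)^2\,\Ex^\nu g_++2\Delta,\qquad
\Ex g_-\geq(1+\theta)^{-2}\,\Ex^\nu g_--\Delta.
\]

\emph{Step 4: duality.} Let $W$ be the box of all $w\in\reals^\nu$ with $(1+\theta)^{-2}\leq\nu w_i\leq(1+\theta)^2$. Its members satisfy $|\nu w_i-1|\leq\eta$. The last two inequalities imply
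\[
\min_{w\in W}\Big\{\Ex g-\sum\nolimits_iw_ig(\bm\xi^i)\Big\}\leq3\Delta\qquad\text{for all }g\in\mathcal G.
\]
By continuity, the same holds for real convex combinations. For any finite subset of $\mathcal H\cup(-\mathcal H)$, the minimax theorem gives a single $w\in W$ for which the expression in braces is at most $3\Delta$ on that subset. By compactness of $W$, one $w$ works for all of $\mathcal H\cup(-\mathcal H)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:iid}}

Assume that $K>0$, and restrict $P$ to $\{\ell\leq K\}$. For $\gamma\in\{\alpha,\beta\}$, put
\[
\delta_\gamma=\frac1\nu\sum_{k=1}^{2\nu}\lambda_kk^{-\gamma}\log^2\frac{2e\nu}k.
\]
Then $\nu^{-1}\log^2(2e\nu)\leq\delta_\beta\leq\delta_\alpha$. Comparison with an integral gives $\delta_\gamma\leq C\rho_\nu(\gamma)$ for $\nu\geq2$. Let $\mathcal H$ consist of the functions
\[
\frac{f(\cdot,x)-f(\cdot,y)}{K\delta_\alpha\|x-y\|},\qquad \frac{f(\cdot,x')}{K\delta_\beta},\qquad\frac1{\delta_\beta}.
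\]
Here, $x\neq y$ range over a countable dense subset of $X$, and $x'$ ranges over $0$ and a countable dense subset of $X_0$. We claim that \eqref{eq:tk} holds with
\[
t_k=C\lambda_k\big(k^{-\alpha}/\delta_\alpha+k^{-\beta}/\delta_\beta\big).
\]
This is clear if $k=1$ or if two of the points coincide. Otherwise, apply Theorem~\ref{thm:sel} to the uniform distribution on the $k$ points, keeping at most $\lfloor k/2\rfloor$ of them. The difference of the two weight vectors sums to $0$ and has $\ell_1$-norm at least $1$. Normalizing it gives $z$.

Apply Theorem~\ref{thm:transfer} with $\eta/2$ and $u=2\log\nu$. By the choice of $\delta_\gamma$, its bound is at most a constant. The resulting weights have $d_X$-error at most $CK\delta_\alpha$ and uniform error at most $CK\delta_\beta$ on $X_0$. They also satisfy $|\sum_iw_i-1|\leq C\delta_\beta$. Dividing them by their sum changes both errors by at most $CK\delta_\beta$. Since $\delta_\beta\to0$, the new weights satisfy $|\nu w_i-1|\leq\eta$ for $\nu\geq\nu_0$. The final assertion follows from the Borel--Cantelli lemma.\qed

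\subsubsection{Proof of Proposition~\ref{prop:low}}

The map $\sigma(u)=(2u,1-\|u\|^2)/(1+\|u\|^2)$ is a $2$-Lipschitz diffeomorphism from the unit ball of $\reals^m$ onto a closed hemisphere of $\mathbb S^m$. With a prime denoting the first $m$ coordinates, let
\[
f(\xi,x)=|\langle\sigma(\xi'),\sigma(x')\rangle|.
\]
Choose $P$ so that $\sigma(\bm\xi')$ is uniform on the hemisphere. Given scenarios and weights, let $\zeta_i=\sigma((\xi^i)')$, let $\pi$ be the uniform probability on $\mathbb S^m$, and set
\[
\mu=\tfrac12\sum\nolimits_iw_i(\delta_{\zeta_i}+\delta_{-\zeta_i})-\pi,\qquad g(y)=\int|\langle\zeta,y\rangle|\,d\mu(\zeta),
\]
where $\delta_\zeta$ is a Dirac mass. The function $g$ is even and Lipschitz, and $g(\sigma(x'))=E^wf(x)-Ef(x)$. In the Sobolev spaces $H^t=H^t(\mathbb S^m)$, we therefore have
\[
\|g\|_{H^0}\leq\|E^wf-Ef\|_X,\qquad\|g\|_{H^1}\leq C\,d_X(E^wf,Ef).
\]
The cosine transform $\mu\mapsto g$ multiplies spherical harmonics of even degree $n$ by a number whose modulus is comparable to $(1+n)^{-(m+3)/2}$; see \cite[Section~6]{BLM} or \cite[Appendix~D]{Bach1}. Since $\mu$ is even, $\|g\|_{H^j}\geq c\|\mu\|_{H^{-t}}$ for $j\in\{0,1\}$ and $t=(m+3)/2-j$.

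The sphere contains $4\nu$ disjoint caps of radius $c\nu^{-1/m}$. At least $2\nu$ of them avoid all the points $\pm\zeta_i$. Let $\psi$ be the sum of standard smooth bumps of height $1$ on these caps. Then $|\int\psi\,d\mu|=\int\psi\,d\pi\geq c$. The bound $\|\psi\|_{H^t}\leq C_t\nu^{t/m}$ holds for integers $t\geq0$ by scaling, and for all $t\geq0$ by interpolation. Hence, $\|\mu\|_{H^{-t}}\geq c\nu^{-t/m}$. It remains to note that $t/m=\beta$ for $j=0$ and $t/m=\alpha$ for $j=1$.\qed

\section{Establishing the Balancing Property}\label{sec:bal}

We now prove Proposition~\ref{prop:bal}. Put $N=\lfloor k/320\rfloor$. Let $\partial_j\bar f$ be the partial derivative in $x_j$, set to $0$ where it does not exist. It is definable and bounded by $1$. Consider the subsets of $\reals^k$
\[
\mathcal D=\big\{(a_i\partial_j\bar f(\xi_i,x))_{i\in[k]}\bigm|x\in\reals^d,\ j\in[d]\big\},\qquad
\mathcal V=\big\{(a_i\bar f(\xi_i,x))_{i\in[k]}\bigm|x\in B\big\}.
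\]
By Rademacher's theorem and the definition of $\varphi$, every $z$ satisfies
\begin{equation}\label{eq:red}
\glip\varphi\leq\sqrt d\,\sup_{u\in\mathcal D}|\langle z,u\rangle|,\qquad
|\varphi(0)|\leq\|\varphi\|_B=\sup_{u\in\mathcal V}|\langle z,u\rangle|.
\end{equation}
Apply Lemma~\ref{lem:net} with parameter $x$ and the empirical measure of the $\xi_i$. Since $0\leq a_i\leq1$, for every $n\in\nats$,
\begin{equation}\label{eq:nets}
\mathcal D\text{ and }\mathcal V\text{ have Euclidean }C\sqrt k\,n^{-1/(2d)}\text{-nets with at most }n\text{ points.}
\end{equation}

\subsection{Few decision variables}\label{sec:d}

Suppose that $d\leq s$. We control $\mathcal D$ by the chaining argument of \cite{Mat95}. For $l\geq0$, let $\mathcal D_l$ be a net of $\mathcal D$ from \eqref{eq:nets} with $n=2^lN$. For $l\geq1$ and $u\in\mathcal D_l$, let $\pi_l(u)$ be a nearest point of $\mathcal D_{l-1}$. Let $G$ be a $CN^{-1/d}$-net of $B$ that contains $0$ and has at most $N$ points. We impose the following constraints on $z$:
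\begin{enumerate}
\item[(i)] $z$ is orthogonal to $b$, $b'$, and $\mathcal D_0$;
\item[(ii)] $|\langle z,u-\pi_l(u)\rangle|\leq8\sqrt l\,\|u-\pi_l(u)\|$ for $l\geq1$ and $u\in\mathcal D_l$;
\item[(iii)] $\varphi(x)=0$ for $x\in G$.
\end{enumerate}
Their total contribution to the sum in Lemma~\ref{lem:LM} is at most
\[
2+N+N\sum\nolimits_{l\geq1}2^le^{-4l}+N\leq3N+2\leq k/16.
\]
So some partial coloring satisfies all of them. Following the maps $\pi_l$ down to $\mathcal D_0$ gives
\[
|\langle z,u\rangle|\leq C\sqrt k\sum\nolimits_{l\geq1}\sqrt l\,(2^{l-1}N)^{-1/(2d)}\leq Ck^{\frac12-\frac1{2d}}
\]
for all $u\in\bigcup_l\mathcal D_l$, and by density for all $u\in\mathcal D$. By \eqref{eq:red} and $\varphi(0)=0$, we get $\|\varphi\|_{\lip}\leq Ck^{1-\alpha}$. Since $\varphi$ vanishes on $G$,
\[
\|\varphi\|_B\leq CN^{-1/d}\glip\varphi\leq Ck^{1-\beta}.
\]
This proves Proposition~\ref{prop:bal} when $d\leq s$.

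\subsection{Few random variables}

When $s<d$, we want to place the grid in the space of data. This requires Lipschitz dependence on $\xi$, which was not assumed. Definability supplies it.

\begin{theorem}[Lipschitz coordinates]\label{thm:coord}
Let $\Xi\subset\reals^s$, let $B\subset\reals^d$ be a compact cube, and let $g:\Xi\times B\to\reals$ be bounded, definable, and $1$-Lipschitz in its second argument. There is a bounded definable map $\tau:\Xi\to\reals^s$ such that
\[
\|g(\xi,\cdot)-g(\xi',\cdot)\|_B\leq\|\tau(\xi)-\tau(\xi')\|\qquad\text{for all }\xi,\xi'\in\Xi.
\]
\end{theorem}

The next lemma converts an approximation of the slices into an approximation of the functions of $\xi$. It compares average and worst-case widths, in the spirit of \cite{Ismagilov}. Both results are proved in Section~\ref{sec:prf}.

\begin{lemma}[transposition]\label{lem:transp}
Let $A$ be a $k\times M$ matrix. Suppose that, for every probability $\mu$ on $[M]$, some subspace of $\reals^M$ of dimension at most $n$ is within $L^2(\mu)$-distance $\varepsilon$ of every row. Then some subspace of $\reals^k$ of dimension at most $2n$ is within Euclidean distance $\sqrt{2k}\,\varepsilon$ of every column.
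\end{lemma}

Suppose now that $s<d$. By \eqref{eq:nets}, the sets $\mathcal D$ and $\mathcal V$ have $k^{-3}$-nets $\mathcal D'$ and $\mathcal V'$ with at most $k^C$ points. Regard each net as the set of columns of a matrix, and fix any probability $\mu$ on the columns.

For $\mathcal D'$, row $i$ is $a_i$ times a restriction of $(x,j)\mapsto\partial_j\bar f(\xi_i,x)$. Apply Lemma~\ref{lem:net}, this time with parameter $\xi\in\reals^s$. The span of the resulting net has dimension at most $N$ and is within $CN^{-1/(2s)}$ of every row.

For $\mathcal V'$, take $\tau$ from Theorem~\ref{thm:coord} for the restriction of $\bar f$ to $\Xi\times B$, and define
\[
h(y,x)=\inf\nolimits_{\xi\in\Xi}\big\{\bar f(\xi,x)+\|y-\tau(\xi)\|\big\},\qquad y\in\reals^s,\ x\in B.
\]
This function is definable and $1$-Lipschitz in $y$, and $h(\tau(\xi),x)=\bar f(\xi,x)$. Apply Lemma~\ref{lem:net} to its partial derivatives in $y$, again set to $0$ where undefined. We obtain a subspace $U\subset L^2(\mu)$ of dimension at most $N$ within $CN^{-1/(2s)}$ of all the functions $\partial_{y_j}h(y,\cdot)$.

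The Lipschitz map $y\mapsto h(y,\cdot)+U$ from $\reals^s$ into $L^2(\mu)/U$ thus has partial derivatives of norm at most $CN^{-1/(2s)}$ almost everywhere. Hence, its Lipschitz constant is at most $CN^{-1/(2s)}$. The bounded set $\tau(\Xi)$ has a $CN^{-1/s}$-net with at most $N$ points $y$. Add the corresponding functions $h(y,\cdot)$ to $U$. The enlarged subspace has dimension at most $2N$ and is within $CN^{-3/(2s)}$ of every row.

Lemma~\ref{lem:transp}, applied to both matrices, gives a subspace $V\subset\reals^k$ of dimension at most $6N$ whose orthogonal projection $\Pi$ satisfies
\[
\|u-\Pi u\|\leq Ck^{1-\alpha}\quad(u\in\mathcal D'),\qquad \|u-\Pi u\|\leq Ck^{1-\beta}\quad(u\in\mathcal V').
\]
Require $z$ to be orthogonal to $V$, $b$, and $b'$, and require
\[
|\langle z,u-\Pi u\rangle|\leq C'\sqrt{\log k}\,\|u-\Pi u\|\qquad(u\in\mathcal D'\cup\mathcal V').
\]
For a large constant $C'$, the last constraints together contribute at most $1$ to the sum in Lemma~\ref{lem:LM}. Since $6N+3\leq k/16$, a partial coloring satisfying all the constraints exists. It has $\langle z,u\rangle=\langle z,u-\Pi u\rangle$. Passing from the nets to $\mathcal D$ and $\mathcal V$ adds at most $\|z\|k^{-3}\leq k^{1-\beta}$. Now \eqref{eq:red} completes the proof of Proposition~\ref{prop:bal}.

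\subsection{Proofs}\label{sec:prf}

\subsubsection{Proof of Theorem~\ref{thm:coord}}

We build coordinates from points at which the derivative in $\xi$ is nearly extremal. A related device appears in the proof of the parametrization theorem in \cite{PW}.

It suffices to prove the claim on each piece of a finite definable partition of $\Xi$. Indeed, $g$ is bounded, so the images of different pieces can be translated far enough apart. The claim is also unaffected by a definable bijective change of the variable $\xi$.

We argue by induction on $n=\dim\Xi\leq s$, the case of a finite set being trivial. By cell decomposition, assume that $\Xi$ is a bounded open subset of $\reals^n$. By induction, we may \emph{delete} the closure of any definable subset of dimension less than $n$.

\emph{Step 1: regularity.} There is a relatively closed definable set $Z\subset\Xi\times B$ of dimension less than $n+d$ whose complement is open in $\reals^{n+d}$ and on whose complement $g$ is $C^1$. After a deletion, every fiber $Z_\xi$ has dimension less than $d$.

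For each $x$ in a countable dense subset of $B$, the function $g(\cdot,x)$ is continuous almost everywhere. Since the slices are $1$-Lipschitz, for almost every $\xi$ the function $g$ is continuous at all points of $\{\xi\}\times B$. The exceptional set is definable and null, so we delete it. Now $g$ is continuous.

\emph{Step 2: bounded derivatives at each point.} We claim that, after a deletion,
\[
\Gamma(\xi)=\{\nabla_\xi g(\xi,x)\mid x\in B\setminus Z_\xi\}
\]
is bounded for every $\xi$. Otherwise, it is unbounded for all $\xi$ in an open box $U$. Definable choice gives $x(\xi,t)\in B\setminus Z_\xi$ with $\|\nabla_\xi g(\xi,x(\xi,t))\|\geq t$ for $\xi\in U$ and $t>0$. Put
\[
\Theta_t(\xi)=\big(x(\xi,t),\,g(\xi,x(\xi,t))\big).
\]
The chain rule and $\|\nabla_xg\|\leq1$ give $2\|D\Theta_t\|\geq t$ almost everywhere on $U$. On the other hand, the coordinates of $\Theta_t$ are uniformly bounded. Along each line parallel to an axis, they are piecewise monotone, with a number of pieces bounded independently of the line and of $t$. Hence, $\int_U\|D\Theta_t\|$ is bounded in $t$, a contradiction.

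\emph{Step 3: the coordinates.} For each $\xi$, choose from $\Gamma(\xi)$ a basis of its span whose volume is at least half the supremum over such bases. By Cramer's rule, every member of $\Gamma(\xi)$ has coefficients of modulus at most $2$ in this basis. Allowing repetitions, definable choice therefore gives $x_1(\xi),\ldots,x_n(\xi)\in B\setminus Z_\xi$ with
\[
\Gamma(\xi)\subset\Big\{\sum\nolimits_{j=1}^nc_j\nabla_\xi g(\xi,x_j(\xi))\Bigm||c_j|\leq2\Big\}.
\]
Let $\theta_1,\ldots,\theta_p$ list the coordinates of $\xi$, the coordinates of all the $x_j(\xi)$, and the functions $g(\xi,x_j(\xi))$. They are bounded and definable, and they are $C^1$ after a deletion. By the chain rule, every member of $\Gamma(\xi)$ is a combination of the $\nabla\theta_i(\xi)$ with coefficients of modulus at most $2$.

Partition $\Xi$ according to which $n$ of these functions have the largest Jacobian determinant in modulus, and keep the interiors of the pieces. On one piece, let $\vartheta$ be the map formed by these $n$ functions. Its determinant has modulus at least $1$, because the coordinates of $\xi$ are on the list. By Cramer's rule, each $\nabla\theta_i$ is a combination of the gradients of the components of $\vartheta$ with coefficients of modulus at most $1$.

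The fibers of $\vartheta$ are discrete and definable, hence uniformly finite. A further partition and deletion make $\vartheta$ a diffeomorphism onto a bounded open set. Using it as the new variable, we may assume that
\[
\|\nabla_\xi g\|\leq C\quad\text{outside }Z.
\]

\emph{Step 4: integration.} Let $I\subset\Xi$ be a segment. By Fubini's theorem, for almost every $x$ the set $\{\xi\in I\mid(\xi,x)\in Z\}$ is null in $I$, and hence finite. For such $x$, the continuous function $g(\cdot,x)$ is $C$-Lipschitz on $I$. By continuity, this holds for every $x\in B$.

Thus, $\|g(\xi,\cdot)-g(\xi',\cdot)\|_B$ is at most $C$ times the length of any arc joining $\xi$ and $\xi'$ in $\Xi$. On each piece given by Lemma~\ref{lem:qc}, a constant multiple of the inclusion $\reals^n\subset\reals^s$ serves as $\tau$.\qed

\subsubsection{Proof of Lemma~\ref{lem:transp}}

Let $u_1,\ldots,u_M$ be the columns. For a given $\mu$, the approximations of the rows form a matrix of rank at most $n$. The orthogonal projection $\Pi$ onto its column space satisfies
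\[
\sum\nolimits_j\mu_j\langle(I-\Pi)u_j,u_j\rangle=\sum\nolimits_j\mu_j\|u_j-\Pi u_j\|^2\leq k\varepsilon^2.
\]
The left side is affine in $\mu$ and in $\Pi$. Apply the minimax theorem on the compact convex set of symmetric matrices with $0\preceq R\preceq I$ and $\operatorname{tr}R\leq n$. It gives one such $R$ with $\langle(I-R)u_j,u_j\rangle\leq k\varepsilon^2$ for all $j$. The eigenvectors of $R$ with eigenvalues at least $1/2$ span a subspace of dimension at most $2n$. Its projection $\Pi'$ satisfies $I-\Pi'\preceq2(I-R)$, which proves the claim.\qed

\section{Applications}\label{sec:appl}

\subsection{Subdifferentials and scenario reduction}\label{sec:subd}

Let $\partial$ denote the limiting subdifferential and $d_{\rm H}$ the Hausdorff distance.

\begin{corollary}[number of scenarios]\label{cor:num}
Suppose that Assumption~\ref{as} holds with $X$ open, and let $0<\varepsilon\leq\kappa=\Ex[\ell(\bm\xi)]<\infty$. Some probability with at most $C(\kappa/\varepsilon)^{2d/(d+1)}$ atoms satisfies
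\[
\sup\nolimits_{x\in X}d_{\rm H}\big(\partial E^wf(x),\partial Ef(x)\big)\leq\varepsilon,
\]
and the same bound for Clarke subdifferentials. Some probability with at most $C(\kappa/\varepsilon)^{2d/(d+3)}$ atoms satisfies $\|E^wf-Ef\|_{X_0}\leq\varepsilon$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:sel} with $m=d$. By \cite[Proposition~5.2]{TR}, both Hausdorff distances are at most $d_X(E^wf,Ef)$.
\end{proof}

In the first case, wherever $0\in\partial E^wf(x)$, the population objective has a limiting subgradient of norm at most $\varepsilon$. The same scenarios serve after any deterministic Lipschitz regularizer is added, since the difference of the two objectives is unchanged. The corollary covers, for instance, the recourse function of a two-stage program with semialgebraic data, provided that it is Lipschitz on $X$ with integrable norm. The exponents then involve only the first-stage dimension.

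Theorem~\ref{thm:sel} also applies when $P$ is unknown, by taking the empirical measure of $n$ observations in its place. If $\Ex[\ell(\bm\xi)^2]<\infty$, a weighted subset of $\lceil n^{d/(d+1)}\rceil$ observations retains the rate $O_{\mathbb P}(n^{-1/2})$ of \cite[Corollary~4.7]{TR}.

We compare these results with earlier work.

\begin{itemize}
\item Scenario reduction is commonly based on transportation distances \cite{DGR}. For compactly supported distributions with a density on $\reals^s$, these distances decay no faster than $\nu^{-1/s}$ \cite{GL}. Henrion and R\"omisch \cite{HR} advocate minimizing the uniform error of the expectation function itself. Theorem~\ref{thm:sel} and Proposition~\ref{prop:low} determine the worst-case exponent of that problem for definable Lipschitz integrands. Quasi-Monte Carlo methods can be faster for special two-stage models with smooth densities \cite{HLR}.

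\item The exponents in \eqref{eq:intro} come from geometric discrepancy. Matou\v{s}ek obtained the first for set systems with a polynomial shatter function \cite{Mat95}, and our Lipschitz bound for $d\leq s$ is an adaptation of his proof. The second is the exponent for zonoids. Its upper bound is due to Matou\v{s}ek \cite{Mat96} and, without logarithms in the remaining dimensions, to Siegel \cite{Siegel}, who also treats powers of rectified ridge functions and their derivatives. Smoothly parametrized dictionaries in spaces of type~2 are covered in \cite{SX}. Theorem~\ref{thm:sel} requires neither ridge structure nor regularity in $\xi$, and it holds in the uniform and Lipschitz norms.

\item Reweighting a random sample is known to accelerate integration in reproducing kernel and Sobolev spaces \cite{Bach2,OGC,KS}. Determinantal sampling gives faster mean-square rates for Lipschitz integrands on manifolds \cite{TGG}. These results rely on smoothness in the variable of integration or on a Hilbert space structure. Theorem~\ref{thm:iid} holds for every law under which $\ell$ is bounded, samples from that law itself, and uses positive, nearly equal weights.
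\end{itemize}

\subsection{Random convex sets}

A zonoid is the Aumann expectation of a random segment. The next result replaces segments by any definable family, such as ellipsoids, polytopes with a bounded number of vertices, or compact spectrahedra of bounded size. For segments, it is the optimal bound of \cite{Mat96,Siegel}.

\begin{corollary}[Minkowski averages]
Let $\{K_\xi\}_{\xi\in\Xi}$ be a definable family of nonempty compact convex subsets of $\reals^n$, where $n\geq2$. Suppose that $\varrho=\Ex[\max_{y\in K_{\bm\xi}}\|y\|]<\infty$. For every $\nu$, there are scenarios and probability weights with
\[
d_{\rm H}\Big(\sum\nolimits_{i=1}^\nu w_iK_{\xi^i},\ \Ex[K_{\bm\xi}]\Big)\leq C\varrho\,\nu^{-\frac12-\frac3{2(n-1)}}.
\]
\end{corollary}
\begin{proof}
Let $X=X_0$ be the union of two disjoint closed unit balls in $\reals^{n-1}$, one centered at $0$. Two stereographic charts give a semialgebraic Lipschitz map $\sigma$ from $X$ onto $\mathbb S^{n-1}$. Apply Theorem~\ref{thm:sel} to $f(\xi,x)=\max_{y\in K_\xi}\langle y,\sigma(x)\rangle$, extended by zero outside $X$. Here, $\kappa\leq C\varrho$. Support functions commute with expectation, and their uniform distance on the sphere is the Hausdorff distance.
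\end{proof}

\subsection{Smoother integrands}

Each additional derivative improves the exponent for values by $1/d$. For powers of rectified ridge functions, the following rates are due to Siegel \cite{Siegel}.

\begin{proposition}[higher derivatives]
Let $r\in\nats$ and $X=[-1,1]^d$, and let $f$ be definable with $C^{r-1}$ slices. Suppose that $\ell_r(\xi)=\max_{|p|<r}\|\partial_x^pf(\xi,\cdot)|_X\|_{\lip}$ is finite for every $\xi$ and has finite mean $\kappa_r$. For every $\nu$, there are $\nu$ scenarios and probability weights such that, for all multi-indices with $|p|\leq r$,
\[
\|\partial^p(E^wf-Ef)\|_{L^\infty(X)}\leq C\kappa_r\,\nu^{-\frac12-\frac{2(r-|p|)+1}{2d}}.
\]
\end{proposition}
\begin{proof}
Normalize the slices by $\ell_r$. In Section~\ref{sec:d}, form $\mathcal D$ from the partial derivatives of order $r$ at interior points of $X$. In (iii), require all derivatives of $\varphi$ of order less than $r$ to vanish on $G$. For large $k$, we can reduce the size of $G$ by a constant factor so that these are still at most $N$ constraints. The derivatives of order $r$ are then bounded by $Ck^{1/2-1/(2d)}$ almost everywhere. Each lower derivative vanishes on $G$, so the bound gains a factor $Ck^{-1/d}$ each time the order drops by one.

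Derivatives of order less than $r$ commute with expectation by dominated convergence. Applying \cite[Corollary~4.7]{TR} to each of them reduces the claim to a finitely supported $P$. The rounds in the proof of Theorem~\ref{thm:sel}, with $\ell_r$ in place of $\ell$, finish the argument.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For definable integrands with integrable Lipschitz norms, the worst-case exponents of scenario approximation are set by the smaller of the two dimensions, and they always exceed $1/2$. When the norms are bounded, the slower rate of the SAA can be attributed to its equal weights. The sampled points themselves achieve the worst-case optimal exponents whenever these are below $1$. The Lipschitz pseudometric of \cite{TR} is useful here even if only function values matter, because for $d\leq s$ the sharp bound on values follows from the Lipschitz bound by interpolation.

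Several questions remain. The bounds of Theorem~\ref{thm:sel} are optimal up to constants when $d\leq s$, but we do not know whether the factor $\sqrt{\log\nu}$ is needed when $s<d$. We have not optimized the logarithms in Theorem~\ref{thm:iid} for exponents of at least $1$. The constants depend on the integrand through o-minimal finiteness theorems and are not explicit. Finally, we prove the existence of scenarios and weights, and leave open the cost of computing them.

\end{document}
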